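# Active Learning for Misspecified Contextual Linear Optimization: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the label complexity of a typical misspecified instance of contextual linear optimization. The margin-based guarantees for direct minimization of the Smart Predict-then-Optimize (SPO) loss assume a square-root error bound, which is a property of the unknown cost distribution. We ask how often such a bound holds. We let the conditional mean cost be any bounded measurable function and add an affine function, or *tilt*, which leaves the misspecification unchanged. After a small Gaussian tilt, with high probability, the excess SPO risk dominates an explicit multiple of the regret of a well-specified problem. For features with bounded, nonvanishing densities on polytopes, we obtain a square-root error bound for almost every tilt and every bounded polyhedral feasible region, with no margin condition. Consequently, $\tilde{\mathcal O}(\epsilon^{-1})$ labels, selected from $\tilde{\mathcal O}(\epsilon^{-3/2})$ features, suffice to come within $\epsilon$ of the best affine policy. Lower bounds show that the first exponent is optimal for active learning and the second for supervised learning. Without the tilt, both exponents equal two.

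## 1. Introduction

Routing, pricing, and assignment decisions are often made by predicting the objective of a linear program from features and then solving the program. In this setting, called contextual linear optimization (CLO), a predictor is judged by the SPO loss of Elmachtoub and Grigas (2022), which measures the cost of the induced decision. This criterion matters most under misspecification, where the most accurate predictor in a class need not make the best decisions.

When cost vectors, or labels, are expensive to observe, one would like to acquire only the useful ones. Liu, Grigas, Liu, and Shen (2023) propose the algorithm MBAL-SPO, which acquires a label when the current prediction is close to a degenerate cost vector. Their analysis of direct SPO minimization rests on an error bound, stated in their Assumption 1: a predictor with excess risk $\epsilon$ must lie within $\mathcal O(\sqrt\epsilon)$ of an optimal predictor. They verify it for finitely supported features and for a scalar model, both well specified. They also point out that it is restrictive for classes containing rescalings of an optimal predictor.

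Some condition is needed, since active learning has no better rate than supervised learning in the worst case. Under misspecification, however, the risk is a nonconvex function determined by an unknown conditional mean, and the user cannot check an error bound before buying labels. This raises the following question.

> Is a square-root error bound, and the label saving that comes with it, exceptional or typical among misspecified problems?

In this paper, we show that it is typical. We fix an arbitrary conditional mean and vary only its affine part. Two difficulties arise. First, the risk need not be smooth, and its infimum need not be attained. Second, an affine tilt interacts with a policy only through finitely many moments, whereas label complexity depends on the set of features where nearly optimal policies disagree.

The resulting label complexities, up to subpolynomial factors, are as follows.

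| Instances covered | Supervised | Active |
|---|---|---|
| Every conditional mean | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Every conditional mean, almost every tilt | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ |
| Gaussian tilt of size $\tau$, under a margin condition | $\tau^{-1/2}\epsilon^{-3/2}$ | $(\tau\epsilon)^{-1}$ |

Our contributions are the following.

- **Comparison with a well-specified problem.** Theorem 1 shows that, after a Gaussian tilt, the excess SPO risk is at least a fixed multiple of the regret under some predictor in the class. The result holds for every feature distribution. It reduces the error bound of Liu et al. (2023) to conditions that do not involve the costs.
- **An error bound for almost every instance.** Theorem 2 needs no margin condition and covers the entire affine class over any polytope. Its main ingredient is a Lipschitz inequality between the moments of a policy and its decisions (Lemma 1).
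- **Label complexity.** Theorem 3 gives the upper bounds in the last two rows of the table. Theorem 4 shows that none of the exponents in the table can be improved, already for one feature and two decisions.

## 2. Motivating Example and Literature Review

### 2.1. Example Application: A Personalized Discount

**Example 1.** A retailer observes a customer score $X$, uniform on $[-1,1]$, and decides whether to offer a discount ($w=1$) or not ($w=0$). A survey reveals a noisy value of the net cost of the offer, whose conditional mean is $\mu(x)$.

Suppose that $\mu(x)=x^{2k+1}$ with $k\ge1$. The policy that offers the discount when $x<z$ has excess risk $z^{2k+2}/(4k+4)$, and it differs from the optimal policy with probability $|z|/2$. No square-root error bound holds. Adding any small nonzero constant to $\mu$ moves its zero to a point of positive slope and restores the bound. ∎

For a smooth scalar mean, this effect is explained by Sard's theorem. A measurable mean may have no slope anywhere, and a polytope with many vertices produces decision regions that can merge or vanish. Our results cover these cases.

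### 2.2. Literature Review

*Active learning.* Kääriäinen (2006) shows that order $\epsilon^{-2}$ labels can be necessary in agnostic learning. Hanneke and Moran (2026) show that distribution-dependent constants do not improve the supervised exponent, even for thresholds on the line. Faster rates are known under two assumptions: a Tsybakov or Bernstein noise condition, and a bound on the disagreement coefficient (Castro and Nowak 2008, Koltchinskii 2010, Hanneke 2011). The exponents $1$ and $3/2$ are familiar from that theory. Friedman (2009) bounds the disagreement coefficient for smooth problems, and Duan et al. (2024) obtain parametric rates for linear thresholds under smoothness and curvature conditions. We prove that both assumptions hold, up to logarithms, for almost every instance. The algorithm we use is the standard one of Balcan et al. (2009).

*Predict-then-optimize framework.* El Balghiti et al. (2023) prove generalization bounds and introduce the distance to degeneracy. Hu et al. (2022) derive fast rates under margin conditions, and Ziliaskopoulos et al. (2026) compute the curvature of regret at the conditional mean. Wan et al. (2026) study sequential design for finite classes.

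The closest work is Liu et al. (2023). Assuming their error bound and margin exponent one, they obtain excess risk $\tilde{\mathcal O}(T^{-1/2})$ from $\tilde{\mathcal O}(T^{3/4})$ labels after $T$ arrivals. They can also inherit supervised risk bounds, and a supervised rate of $T^{-2/3}$ would then give $\tilde{\mathcal O}(\epsilon^{-9/8})$ labels. We obtain $\tilde{\mathcal O}(\epsilon^{-1})$ for almost every tilt without either assumption.

*Smoothed analysis.* The framework is due to Spielman and Teng (2004). In learning theory, the perturbation is usually applied to the features (Haghtalab et al. 2020, Chandrasekaran et al. 2024). Ours is applied to the conditional mean. Random linear objectives isolate optimal solutions of discrete problems (Mulmuley et al. 1987, Beier and Vöcking 2006), and Alexandrov's theorem implies quadratic growth in the tilted coordinates for almost every tilt. Our Lemma 3 translates optimality regions and changes variables in a Gaussian integral. Friedlander et al. (2025) and Friedlander (2026) use this device for a single linear program, and Ta-Shma (2015) uses a discrete form of it.

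*Geometry of linear policies.* Chow (1961) shows that a halfspace is determined by its moments of degree at most one, and De et al. (2014) give robust versions. Lemma 1 is a pointwise Lipschitz version for arbitrary polytopes. Lemma 2 adapts the estimate of Bárány and Larman (1988) for the wet part of a polytope.

### 2.3. Organization

Section 3 defines the model, and Section 4 presents the algorithm. Section 5 states the error bounds, and Section 6 derives the label complexities. Section 7 lists open questions. The proofs are in the appendices.

## 3. Preliminaries

### 3.1. Contextual Linear Optimization and Active Learning

All norms are Euclidean or Frobenius norms. The feasible region $S\subset\mathbb R^d$ is a polytope with $K\ge2$ vertices. We write $D_S$ and $\underline D_S$ for the largest and smallest distances between distinct vertices. Fix a vector $g_0$ such that $g_0^Tw$ takes distinct values on the vertices. The oracle $w^*(c)$ returns the vertex minimizing $c^Tw$, with ties resolved in favor of the smallest $g_0^Tw$. Lexicographic tie-breaking is a special case.

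The feature $X$ has law $P$ on a bounded set $\mathcal X\subset\mathbb R^p$. Put $\tilde x=(1,x)$ and $q=d(p+1)$. A matrix $\Theta\in\mathbb R^{d\times(p+1)}$ defines a predictor and an *affine policy*,
$$h_\Theta(x)=\Theta\tilde x,\qquad \pi_\Theta(x)=w^*(h_\Theta(x)).$$
Each decision region $\{x:\pi_\Theta(x)=u\}$ is an intersection of open or closed halfspaces and is therefore convex.

The policy class is $\Pi=\{\pi_\Theta:\Theta\in\mathcal K\}$, where $\mathcal K$ is any nonempty semialgebraic set. Examples include the whole matrix space, a coefficient box, and a set of sparse matrices. Semialgebraicity is used only for measurability.

Features arrive independently, and the learner decides which cost vectors to observe. The conditional mean of the cost $c$ is
$$\mu_\eta(x)=\mu(x)+h_\eta(x),$$
where $\mu$ is **an arbitrary bounded measurable function** and the matrix $\eta$ is the tilt. Both are unknown. The noise $\xi=c-\mu_\eta(X)$ satisfies $\mathbb E[e^{v^T\xi}\mid X]\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Define
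$$R_\eta(\pi)=\mathbb E[\mu_\eta(X)^T\pi(X)],\qquad \mathcal E_\eta(\pi)=R_\eta(\pi)-\inf_{\pi'\in\Pi}R_\eta(\pi').$$
The SPO risk differs from $R_\eta$ by a constant, so $\mathcal E_\eta$ is the excess SPO risk. Taking $S=[0,1]$ and $c\in\{-1,1\}$ gives agnostic learning of halfspaces.

A *Gaussian tilt of size $\tau$* has independent $\mathcal N(0,\tau^2)$ entries and is drawn once, before any data. "Almost every tilt" refers to Lebesgue measure. A tilt changes the least-squares coefficients of the conditional mean and leaves its least-squares residual unchanged.

### 3.2. Moments, Model Regret, and Degeneracy

The *moment matrix* of a policy is $M(\pi)=\mathbb E[\pi(X)\tilde X^T]$. It satisfies $R_\eta(\pi)=R_0(\pi)+\langle\eta,M(\pi)\rangle$.

**Definition 1 (Model regret).** The regret that $\pi$ would incur if $h_\Theta$ were the conditional mean is
$$G_\Theta(\pi)=\mathbb E\big[h_\Theta(X)^T(\pi(X)-\pi_\Theta(X))\big]=\langle\Theta,M(\pi)-M(\pi_\Theta)\rangle\ge0 .$$

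The distance to degeneracy $\nu_S(c)$ is the distance from $c$ to the set of cost vectors with several optimal solutions. Theorem 8 of El Balghiti et al. (2023) states that
$$\nu_S(c)=\min_{v\ne w^*(c)}\frac{c^T(v-w^*(c))}{\|v-w^*(c)\|},\tag{1}$$
where $v$ ranges over vertices. In particular, $\|c'-c\|<\nu_S(c)$ implies $w^*(c')=w^*(c)$. Following Liu et al. (2023), we call $\Psi_\Theta(b)=P(\nu_S(h_\Theta(X))\le b)$ the near-degeneracy function.

**Notation.** We write $\|h\|_\infty=\sup_{x\in\mathcal X}\|h(x)\|$ and $\ln_+=\max\{\ln,0\}$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

## 4. Disagreement-Based Algorithm

### 4.1. Illustration and Motivation

A margin test identifies features at which a plausible predictor could change the decision. On the full affine class, the distance to degeneracy can be a poor measure of this.

For example, take three alternatives, features uniform on $[-1,1]^2$, and predicted costs $(x_1,\varepsilon x_2,-\varepsilon x_2)$. As $\varepsilon\downarrow0$, the decision regions converge to a T-shaped partition that no affine predictor induces. Meanwhile, the distance to degeneracy is $\mathcal O(\varepsilon)$ on half of the square. Under misspecification, this limit can be the optimal partition.

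We therefore work directly with the *disagreement region* of a set of policies,
$$\mathrm{DIS}(\mathcal G)=\{x:\pi(x)\ne\pi'(x)\text{ for some }\pi,\pi'\in\mathcal G\}.$$

### 4.2. The Algorithm

Algorithm 1 applies the elimination rule of Balcan et al. (2009) on the doubling batches of MBAL-SPO. Its inputs are a confidence level $\delta\in(0,1)$ and a scale
$$A\ge\max\{1,\;10D_S(\|\mu_\eta\|_\infty+\sigma)\}.\tag{2}$$
We assume (2) throughout. The algorithm does not use $P$, a margin constant, or an error-bound constant.

> **Algorithm 1.** Set $\Pi_0=\Pi$. For $k=1,2,\dots$:
>
> 1. Read the next $m_k=2^{k-1}$ features. Acquire the labels of those in $\mathcal D_k=\mathrm{DIS}(\Pi_{k-1})$, and let $n_k$ be their number.
> 2. If $n_k=0$, set $\Pi_k=\Pi_{k-1}$.
> 3. Otherwise, let $\hat R_k(\pi)$ be the average of $c^T\pi(x)$ over these $n_k$ observations. Set
> $$L_k=q\ln(m_kK^2)+\ln(16m_k/\delta),\qquad \rho_k=A\sqrt{L_k/n_k},$$
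> $$\Pi_k=\Big\{\pi\in\Pi_{k-1}:\hat R_k(\pi)\le\min_{\Pi_{k-1}}\hat R_k+2\rho_k\Big\}.$$
>
> After $T$ arrivals, return any policy $\hat\pi_T$ in the most recent set $\Pi_k$.

We write $N_T$ for the number of labels acquired by time $T$. Like direct SPO minimization in MBAL-SPO, the algorithm solves nonconvex empirical problems, and we make no claim of computational efficiency.

## 5. Guarantees and Analysis for the Algorithm

### 5.1. Comparison with a Well-Specified Problem

**Theorem 1 (Excess risk dominates model regret).** *Let $\mathcal K$ be a compact subset of the unit ball, and let $\eta$ be a Gaussian tilt of size $\tau$. For $\beta\in(0,1)$, put*
$$t=\frac{\beta\tau}{2\sqrt q}.\tag{3}$$
*With probability at least $1-\beta$, there is $\Theta\in\mathcal K$ such that*
$$\mathcal E_\eta(\pi)\ge t\,G_\Theta(\pi)\qquad\text{for every }\pi\in\Pi .$$

The constant $t$ does not depend on $\mu$, the feature law, or the number of vertices. The inequality holds on the whole class, so it also excludes near-ties with policies of large model regret. Any growth property shared by the well-specified problems thus passes to the misspecified one. The margin condition supplies such a property.

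**Assumption 1 (Margin condition).** The set $\mathcal K$ is a compact subset of the unit ball, and there is $\bar b>0$ with $\Psi_\Theta(b)\le b/\bar b$ for all $\Theta\in\mathcal K$ and $b\ge0$.

**Corollary 1 (Smoothed error bounds).** *Under Assumption 1 and on the event of Theorem 1, the policy $\pi_\Theta$ is optimal in $\Pi$, and*
$$P(\pi\ne\pi_\Theta)\le2\sqrt{\frac{\mathcal E_\eta(\pi)}{t\,\bar b\,\underline D_S}}\qquad\text{for every }\pi\in\Pi.\tag{4}$$
*Suppose also that, for some $\gamma>0$,*
$$G_{\Theta_1}(\pi_{\Theta_2})\ge\gamma\|h_{\Theta_1}-h_{\Theta_2}\|_\infty^2\qquad\text{for all }\Theta_1,\Theta_2\in\mathcal K.\tag{5}$$
*Then $\|h_{\Theta'}-h_\Theta\|_\infty\le\sqrt{\mathcal E_\eta(\pi_{\Theta'})/(t\gamma)}$ for every $\Theta'\in\mathcal K$.*

The last conclusion is the error bound assumed by Liu et al. (2023). Assumption 1 and condition (5) involve only the feature law, the feasible region, and the class.

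### 5.2. An Error Bound without a Margin Condition

The example in Section 4.1 shows that Assumption 1 can fail for the full affine class, even after normalization. We next replace it by a condition on the features alone.

**Assumption 2 (Polyhedral features).** There are polytopes $Q_1,\dots,Q_J$ and constants $0<f_-\le f_+$ such that $P=\sum_jP^{(j)}$, where $P^{(j)}$ has a density with values in $[f_-,f_+]$ with respect to volume on $Q_j$.

Volume is taken in the affine hull of $Q_j$, and a point has volume one. The assumption therefore allows continuous, discrete, and mixed features. The densities need not be continuous.

**Definition 2 (Cellular policy).** A policy $\pi^*$ is *cellular with $I$ cells* if $P=\sum_{i=1}^IP_i$, where $P_i$ has a density with values in $[f_-,f_+]$ on a simplex $\Sigma_i$, and $\pi^*$ is $P_i$-almost everywhere equal to a vertex $u_i$.

Under Assumption 2, affine policies and their limits are cellular with a bounded number of cells (Lemma 4 in Appendix B). The next lemma shows that the moments of an affine policy detect any departure from a cellular policy at first order.

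**Lemma 1 (Moments control decisions).** *For every cellular policy $\pi^*$, there is $C<\infty$ such that every affine policy $\pi$ satisfies*
$$P(\pi\ne\pi^*)\le C\,\|M(\pi)-M(\pi^*)\|.$$

The linear dependence is essential for our rates. Chow's argument combined with a margin condition gives only the square root of the right side.

**Theorem 2 (Error bound for almost every tilt).** *Suppose Assumption 2 holds. For every $\mu$ and almost every $\eta$, there are a cellular policy $\pi^*$ and a constant $C_\eta<\infty$ such that*
$$P(\pi\ne\pi^*)\le C_\eta\sqrt{\mathcal E_\eta(\pi)}\qquad\text{for every }\pi\in\Pi .$$

This bound measures distance between decisions, so it is unaffected by rescaling a predictor. The policy $\pi^*$ is a limit of policies in $\Pi$ and need not belong to $\Pi$.

### 5.3. From Error Bounds to Labels

Policies that are each close to $\pi^*$ might differ from it in different places. Convexity of the decision regions limits this effect to a logarithmic factor. Probabilities of disagreement regions are understood as outer probabilities when needed.

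**Lemma 2 (Size of the disagreement region).** *Let $\pi^*$ be cellular with $I$ cells, and let $\mathcal G$ be a set of affine policies with $P(\pi\ne\pi^*)\le r$, where $r>0$. For a constant $C_p$ depending only on $p$,*
$$P(\mathrm{DIS}(\mathcal G))\le C_p\,I\,\frac{f_+}{f_-}\;r\,\big(1+\ln_+(1/r)\big)^{p-1}.$$

Define the *disagreement function* $\Delta_\eta(\epsilon)=P\big(\mathrm{DIS}\{\pi\in\Pi:\mathcal E_\eta(\pi)\le\epsilon\}\big)$.

**Proposition 1 (Risk and label guarantees).** *Fix $\eta$. With probability at least $1-\delta$, the following holds for every $T\ge2$. If $\Gamma\ge1$ satisfies $\Delta_\eta(\epsilon)\le\Gamma\sqrt\epsilon$ for all $\epsilon\ge1/T$, then, with $L=q\ln(TK^2)+\ln(16T/\delta)$,*
$$\mathcal E_\eta(\hat\pi_T)\le40\Big(\frac{A^2\Gamma L}{T}\Big)^{2/3},\qquad N_T\le36\,(A^2\Gamma^4L)^{1/3}\,T^{2/3}+L\log_2(2T).$$

## 6. Smaller Label Complexity than Supervised Learning

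Combining the results of Section 5 gives our label bounds.

**Theorem 3 (Label complexity).** *Let $\mu$ be bounded and measurable. In each case below, for every $\epsilon\in(0,1/2)$ there is a horizon $T$ at which, with probability at least $1-\delta$ over the data, Algorithm 1 has $\mathcal E_\eta(\hat\pi_T)\le\epsilon$ and satisfies the stated bounds.*

*(a) Under Assumption 2, for almost every $\eta$,*
$$N_T=\mathcal O\big(\epsilon^{-1}\ln^{2p-1}(1/\epsilon)\big),\qquad T=\mathcal O\big(\epsilon^{-3/2}\ln^{p}(1/\epsilon)\big).$$
*The constants depend on the instance, $A$, and $\delta$.*

*(b) Under Assumptions 1 and 2, with probability at least $1-\beta$ over a Gaussian tilt of size $\tau\le1$,*
$$N_T=\tilde{\mathcal O}\Big(\frac{A^2}{\beta\tau\epsilon}\Big),\qquad T=\tilde{\mathcal O}\Big(\frac{A^2}{\sqrt{\beta\tau}\;\epsilon^{3/2}}\Big).$$
*The constants depend only on $S$, $P$, and $\bar b$.*

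*(c) Under Assumption 1 and condition (5), with probability at least $1-\beta$ over a Gaussian tilt of size $\tau$,*
$$N_T=\tilde{\mathcal O}\bigg(\frac{A^2q\ln K}{\epsilon}\Big(1+\frac{\sqrt q}{\beta\tau\gamma\bar b^2}\Big)\bigg),$$
*with an absolute constant.*

Part (a) applies to every polytope and every class $\Pi$, but its constant is not explicit, so the learner does not know the required horizon. Parts (b) and (c) depend on $\mu$ only through the scale $A$.

A supervised learner can run Algorithm 1 on $T$ labeled observations. The bounds on $T$ are therefore also supervised sample complexities. The next theorem shows that both sets of exponents are sharp and that the exceptional tilts cannot be dropped.

**Theorem 4 (Lower bounds).** *Let $S=[0,1]$, let $X$ be uniform on $[-1,1]$, let the noise be standard normal, and let $\Pi$ contain all affine policies. In each case below, there is a distribution over uniformly bounded functions $\mu$, independent of $n$, under which the stated bound holds with probability at least $1/25$ over $\mu$, $\eta$, and the data.*

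*(a) If $\eta=0$, every active learner using at most $n$ labels has excess risk at least $n^{-1/2-o(1)}$.*

*(b) If $\eta$ is a Gaussian tilt of size $\tau\le1$ and $n\ge\tau^{-2}$, every active learner using at most $n$ labels has excess risk at least $1/(256\,\tau n)$.*

*(c) Under the conditions of (b), every supervised learner using $n$ observations has excess risk at least $2^{-16}\,\tau^{-1/3}n^{-2/3}\ln^{-4}(en\tau^2)$.*

These bounds allow the learner to know $P$ and to return any policy. They also apply to fixed instances, because the distribution of $\mu$ does not depend on $n$. Indeed, by the reverse Fatou lemma and Fubini's theorem, each learner has a single $\mu$ for which the bound holds with probability at least $1/50$ for infinitely many $n$. In (b) and (c), this occurs on a set of tilts of positive measure.

### 6.1. Examples for the Uniform Bounds

**Example 2 (General polytopes and boxes).** Suppose that $P$ has a bounded density on $\mathbb R^p$. Then $P(|\theta^T\tilde X|\le b)\le Cb$ uniformly over unit vectors $\theta$. To see this, note that either the slope part of $\theta$ is small and $|\theta^T\tilde X|\ge1/2$, or the event is a slab of width $\mathcal O(b)$.

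Every degenerate cost vector is orthogonal to an edge of $S$. A union bound therefore verifies Assumption 1, for any $s>0$, on
$$\mathcal K_s=\{\Theta:\|\Theta\|\le1,\ \|\Theta^Te\|\ge s\|e\|\text{ for every edge vector }e\}.$$
For $S=[0,1]^d$ and $s=d^{-1/2}$, this set induces every affine policy. One rescales each nonzero row and replaces each zero row by a constant whose sign reproduces the tie-breaking. Thus, when Assumption 2 also holds, Theorem 3(b) covers the full affine class on a box. ∎

**Example 3 (Polynomial dependence on dimension).** Let $S=[-1,1]$, let $X$ be uniform on the unit sphere of $\mathbb R^p$ with $p\ge3$, and let $\mathcal K$ consist of the unit vectors with zero intercept. Rotational invariance gives
$$G_{\Theta_1}(\pi_{\Theta_2})=\tfrac12\,\mathbb E|X_1|\,\|\Theta_1-\Theta_2\|^2 .$$
Both $\gamma$ and $\bar b$ can be taken of order $p^{-1/2}$. For $\tau\le1$, Theorem 3(c) gives $\tilde{\mathcal O}(A^2p^3/(\beta\tau\epsilon))$ labels for an arbitrary bounded $\mu$. ∎

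## 7. Conclusions and Future Directions

For polyhedral features, a square-root error bound for the SPO loss holds for almost every affine tilt of any conditional mean. Active learning then lowers the label-complexity exponent from $3/2$ to $1$, however large the misspecification is.

Several questions remain. We do not know whether the uniform bound in Theorem 3(b) holds without the margin condition for every polytope, or which logarithmic factors are necessary. Lemmas 1 and 2 use the polyhedral shape of the support, and curved supports may require a different acquisition rule. It is also open whether a tilt can make the learning problem computationally easier.

## Appendix A. Proofs for Gaussian Tilts

We identify $d\times(p+1)$ matrices with vectors in $\mathbb R^q$.

**Lemma 3 (Isolation).** *Let $Z$ be a nonempty compact set of points $z=(a_z,\varphi_z,M_z,g_z)\in\mathbb R\times\mathbb R\times\mathbb R^q\times\mathbb R^q$. Suppose that $\|g_z\|\le1$ and*
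$$B(z,y):=\varphi_y-\varphi_z+\langle g_z,M_y-M_z\rangle\ge0\qquad\text{for all }z,y\in Z.$$
*Let $\eta\sim\mathcal N(0,\tau^2I_q)$, and define $t$ by (3). With probability at least $1-\beta$, some $z\in Z$ satisfies*
$$a_y+\langle\eta,M_y\rangle\ \ge\ a_z+\langle\eta,M_z\rangle+tB(z,y)\qquad\text{for all }y\in Z.\tag{6}$$

**Proof of Lemma 3.** *Finite sets.* Order $Z$. Let $C_z$ be the set of $\zeta\in\mathbb R^q$ for which $z$ is the first minimizer of
$$y\mapsto a_y-t\varphi_y+\langle\zeta,M_y\rangle .$$
These sets partition $\mathbb R^q$. If $\eta=\zeta+tg_z$ with $\zeta\in C_z$, then
$$a_y-a_z+\langle\eta,M_y-M_z\rangle\ge t(\varphi_y-\varphi_z)+t\langle g_z,M_y-M_z\rangle .$$
Hence (6) holds on the translate $C_z+tg_z$.

These translates overlap only in null sets. Suppose that $\eta$ lies in the translates of two distinct points $z$ and $y$. Since $B\ge0$, both points minimize $a+\langle\eta,M\rangle$, so
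$$\langle\eta,M_y-M_z\rangle=a_z-a_y .$$
If $M_y\ne M_z$, this confines $\eta$ to a hyperplane. If $M_y=M_z$, then $a_y=a_z$, and the inequalities $B(z,y)\ge0$ and $B(y,z)\ge0$ give $\varphi_y=\varphi_z$. The later of the two points is then never the first minimizer, so its translate is empty, a contradiction.

Let $\phi_\tau$ be the density of $\eta$. For $\|g\|\le1$, the inequality $e^{-x}\ge1-x$ gives
$$\phi_\tau(\zeta+tg)\ge\phi_\tau(\zeta)\Big(1-\frac{t\|\zeta\|}{\tau^2}-\frac{t^2}{2\tau^2}\Big).$$
Since $\mathbb E\|\eta\|\le\tau\sqrt q$, the union of the translates has probability
$$\sum_z\int_{C_z}\phi_\tau(\zeta+tg_z)\,d\zeta\ \ge\ 1-\frac{t\sqrt q}{\tau}-\frac{t^2}{2\tau^2}\ \ge\ 1-\frac\beta2-\frac{\beta^2}{8}\ \ge\ 1-\beta .$$

*Compact sets.* Take increasing finite subsets $Z_n$ whose union is dense in $Z$. Let $E_n$ be the event that the conclusion holds for $Z_n$. Then $\mathbb P(\limsup_nE_n)\ge1-\beta$. For $\eta$ in this event, there are witnesses $z_n$ along a subsequence, and a further subsequence converges to some $z\in Z$. By continuity, $z$ satisfies (6) for every $y\in\bigcup_nZ_n$, and then for every $y\in Z$. ∎

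**Proof of Theorem 1.** Let $Z$ be the closure of the bounded set
$$\{(R_0(\pi_\Theta),\,0,\,M(\pi_\Theta),\,\Theta):\Theta\in\mathcal K\}.$$
On this set, $B$ is a model regret and is nonnegative. Also,
$$\langle g_z,M_z\rangle=\mathbb E\min_{w\in S}h_{g_z}(X)^Tw .$$
Both facts extend to $Z$ by continuity.

Let $z$ satisfy (6), and put $\Theta=g_z$, which belongs to the compact set $\mathcal K$. The last identity gives $\langle\Theta,M_z\rangle=\langle\Theta,M(\pi_\Theta)\rangle$. Thus $B(z,y)=G_\Theta(\pi)$ whenever $y$ is generated by the policy $\pi$. Since $z$ minimizes $a+\langle\eta,M\rangle$ over $Z$, its value is $\inf_\Pi R_\eta$. Inequality (6) is now the claim. ∎

**Proof of Corollary 1.** If $\pi(x)\ne\pi_\Theta(x)$, then (1) gives
$$h_\Theta(x)^T(\pi(x)-\pi_\Theta(x))\ge\underline D_S\,\nu_S(h_\Theta(x)).$$
Splitting according to whether $\nu_S(h_\Theta(x))\le b$, we obtain
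$$P(\pi\ne\pi_\Theta)\le\frac b{\bar b}+\frac{G_\Theta(\pi)}{b\,\underline D_S}\qquad\text{for all }b>0 .$$
Optimizing over $b$ and applying Theorem 1 proves (4).

By (4), any minimizing sequence converges to $\pi_\Theta$ in probability. Since $\mu_\eta$ is bounded, $\pi_\Theta$ is optimal. The final claim follows from Theorem 1 and (5). ∎

## Appendix B. Proofs for the Geometry of Affine Policies

**Lemma 4 (Limits of policies).** *Under Assumption 2, there is an integer $I$, depending only on $K$ and $Q_1,\dots,Q_J$, such that every sequence of affine policies has a subsequence converging $P$-almost surely to a cellular policy with at most $I$ cells. In particular, every affine policy is cellular with at most $I$ cells.*

**Proof of Lemma 4.** The decision $\pi_\Theta(x)$ is determined by the signs of $(u-v)^Th_\Theta(x)$ over pairs of vertices. Given a sequence $\Theta_n$, restrict each of these affine functions to each $Q_j$. Pass to a subsequence along which every restriction either is identically zero or, after positive rescaling, converges to a nonzero affine function on $Q_j$.

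The zero sets of these limits are $P^{(j)}$-null, and they cut $Q_j$ into polytopes. In the relative interior of each piece, all signs stabilize pointwise to a pattern that depends only on the piece. The policies therefore converge to a single vertex there.

The number of pieces and their numbers of facets are bounded in terms of $K$ and $Q_j$. Triangulating the pieces without new vertices proves the first claim. A constant sequence gives the second. ∎

**Proof of Lemma 1.** *Removing ties.* Call $\Theta$ *regular* if no function $(u-v)^Th_\Theta$ with $u\ne v$ vanishes identically on any $\Sigma_i$. Adding $\varepsilon g_0$ to the intercept of any $\Theta$ makes it regular for all but finitely many $\varepsilon$. As $\varepsilon\downarrow0$, the resulting policies converge pointwise to $\pi_\Theta$. By dominated convergence, it suffices to prove the inequality for regular matrices.

*A limiting relation.* Suppose that the inequality fails. Then there are regular $\Theta_n$, with policies $\pi_n$, such that
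$$r_n:=P(\pi_n\ne\pi^*)>0,\qquad \|M(\pi_n)-M(\pi^*)\|/r_n\to0 .$$
For each cell $i$ and each vertex $v\ne u_i$, put
$$E_n^{iv}=\{x\in\Sigma_i:\pi_n(x)=v\},\qquad \omega_n^{iv}=P_i(E_n^{iv})/r_n .$$
Let $x_n^{iv}\in\Sigma_i$ be the centroid of $E_n^{iv}$ under $P_i$, chosen arbitrarily if this set is null. The weights sum to one, and
$$\frac{M(\pi^*)-M(\pi_n)}{r_n}=\sum_{i,v}\omega_n^{iv}\,(u_i-v)(\tilde x_n^{iv})^T .$$
Along a subsequence, $\omega_n^{iv}\to\omega^{iv}$ and $x_n^{iv}\to x^{iv}\in\Sigma_i$ for all pairs. Therefore
$$\sum_{i,v}\omega^{iv}(u_i-v)(\tilde x^{iv})^T=0,\qquad\sum_{i,v}\omega^{iv}=1.\tag{7}$$
We claim that, whenever $\omega^{iv}>0$,
$$(u_i-v)^Th_{\Theta_n}(x^{iv})>0\qquad\text{for all large }n.\tag{8}$$
Taking the inner product of the first identity in (7) with $\Theta_n$ then gives a contradiction.

*The centroids are a fixed fraction of the way up.* Fix a pair with $\omega:=\omega^{iv}>0$, and drop the superscripts. Put
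$$\ell_n=(u_i-v)^Th_{\Theta_n},\qquad H_n=\max_{\Sigma_i}\ell_n .$$
We have $\ell_n\ge0$ on $E_n$, and regularity makes $\{\ell_n=0\}$ a $P_i$-null set. Hence $H_n>0$ for large $n$. Where $\ell_n>0$, the policy $\pi_n$ does not select $u_i$, so $P_i(\ell_n\ge0)\le r_n$.

Let $s=\omega f_-/(4pf_+)$. The homothety with ratio $1-s$, centered at a maximizer of $\ell_n$ on $\Sigma_i$, maps $\Sigma_i\cap\{\ell_n\ge0\}$ into $\Sigma_i\cap\{\ell_n\ge sH_n\}$. The second set therefore has at least a fraction $(1-s)^p\ge1-ps$ of the volume of the first. It follows that, for large $n$,
$$P_i(0\le\ell_n<sH_n)\le ps\,\frac{f_+}{f_-}\,r_n=\frac{\omega r_n}{4}\le\frac12P_i(E_n).$$
Averaging the affine function $\ell_n$ over $E_n$ gives $\ell_n(x_n)\ge sH_n/2$.

*Passing to the limit point.* Let $y_l$ be the vertices of $\Sigma_i$. Let $\lambda_{n,l}$ and $\lambda_l$ be the barycentric coordinates of $x_n$ and of its limit $x$. Since $\lambda_{n,l}\to\lambda_l$, there are $\varepsilon_n\to0$ with $\lambda_l\le(1+\varepsilon_n)\lambda_{n,l}$ for all $l$ and all large $n$. This is trivial for the indices with $\lambda_l=0$. The numbers $H_n-\ell_n(y_l)$ are nonnegative, so
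$$H_n-\ell_n(x)=\sum_l\lambda_l\big(H_n-\ell_n(y_l)\big)\le(1+\varepsilon_n)\big(H_n-\ell_n(x_n)\big)\le(1+\varepsilon_n)\Big(1-\frac s2\Big)H_n .$$
The right side is less than $H_n$ for large $n$, which proves (8). ∎

**Proof of Theorem 2.** Choose $\varrho>0$ with $\|M(\pi)\|\le\varrho$ for all $\pi\in\Pi$. Apply Lemma 3, with $\tau=1$, to the closure of
$$\Big\{\Big(R_0(\pi),\ \frac{\|M(\pi)\|^2}{2\varrho},\ M(\pi),\ -\frac{M(\pi)}{\varrho}\Big):\pi\in\Pi\Big\}.$$
Here $B(z,y)=\|M_y-M_z\|^2/(2\varrho)$. Letting $\beta\downarrow0$ shows that, for almost every $\eta$, there are $c_\eta>0$ and a matrix $M^*$ with
$$\mathcal E_\eta(\pi)\ge c_\eta\|M(\pi)-M^*\|^2\qquad\text{for all }\pi\in\Pi .\tag{9}$$

Take a minimizing sequence. By Lemma 4, a subsequence converges almost surely to a cellular policy $\pi^*$. Dominated convergence and (9) give $M(\pi^*)=M^*$. Combining Lemma 1 with (9) completes the proof. ∎

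**Proof of Lemma 2.** Fix a cell $i$, and let $k=\dim\Sigma_i$. If $x\in\Sigma_i\cap\mathrm{DIS}(\mathcal G)$, then some $\pi\in\mathcal G$ has $\pi(x)\ne u_i$. This policy satisfies $P_i(\pi\ne u_i)\le r$. When $k=0$, the cell therefore contributes at most $r$.

Suppose $k\ge1$, and put $V=k!\,\mathrm{vol}(\Sigma_i)$. Index the barycentric coordinates of $x$ so that $\lambda_0$ is the largest. Consider the points whose coordinates satisfy
$$|\lambda'_l-\lambda_l|\le\lambda_l/k,\qquad l=1,\dots,k .$$
They form a parallelepiped centered at $x$, with volume $V(2/k)^k\prod_{l\ge1}\lambda_l$. It lies in $\Sigma_i$, because $\lambda_l'\ge0$ for $l\ge1$ and $\lambda_0'\ge\lambda_0-\sum_{l\ge1}\lambda_l/k\ge0$.

The region $\{\pi=u_i\}$ is convex and does not contain $x$. It therefore contains at most one point of each pair symmetric about $x$, and so at most half of the parallelepiped. Since $P_i(\pi\ne u_i)\le r$, we obtain
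$$\prod_{l=1}^k\lambda_l\le s:=\frac{2(k/2)^k\,r}{f_-V}.$$

For $s\le1$, the set $\{\lambda\in[0,1]^k:\prod_l\lambda_l\le s\}$ has volume $s\sum_{j<k}\ln^j(1/s)/j!$. For every $s>0$, its volume is thus at most $s(1+\ln_+(1/s))^{k-1}$. Summing over the $k+1$ choices of the largest coordinate gives
$$P_i(\mathrm{DIS}(\mathcal G))\le f_+(k+1)\,V\,s\,\big(1+\ln_+(1/s)\big)^{k-1}.$$
Finally, $f_-V\le k!$ because $P_i$ has mass at most one, so $1/s\le C_p/r$. Substituting the value of $s$ and summing over the cells proves the lemma. ∎

## Appendix C. Proofs of the Label Guarantees

The next lemma is the decision-counting bound of El Balghiti et al. (2023), in the sub-Gaussian form used by Liu et al. (2023). We include the argument to fix the constants.

**Lemma 5 (Uniform deviations).** *Take $n$ independent observations whose features follow any fixed law on $\mathcal X$. Let $\hat R(\pi)$ and $R(\pi)$ be the empirical and population means of $c^T\pi(x)$. If $\zeta\in(0,1)$ and $L\ge q\ln(nK^2)+\ln(4/\zeta)$, then with probability at least $1-\zeta$,*
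$$|\hat R(\pi)-\hat R(\pi')-R(\pi)+R(\pi')|\le A\sqrt{L/n}\qquad\text{for all }\pi,\pi'\in\Pi .$$

**Proof of Lemma 5.** The decisions on the sample are determined by the signs of $m=n\binom K2$ linear forms in $\Theta\in\mathbb R^q$. The number of sign patterns is at most
$$\sum_{j\le q}2^j\binom mj\le(2m+1)^q\le(nK^2)^q .$$
Fix a vertex $w_0$, and split $c^T(\pi(x)-w_0)$ into its conditional mean and its noise.

The conditional mean is bounded by $D_S\|\mu_\eta\|_\infty$. Symmetrization, the finite-class maximal inequality, and the bounded-differences inequality bound its uniform deviation by $3D_S\|\mu_\eta\|_\infty\sqrt{2L/n}$, except with probability $\zeta/2$.

Given the features, each noise average is sub-Gaussian with variance proxy $\sigma^2D_S^2/n$. A union bound over the patterns bounds all these averages by $\sigma D_S\sqrt{2L/n}$ in absolute value, except with probability $\zeta/2$.

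Add the two bounds, double the result to compare two policies, and use (2). ∎

**Proof of Proposition 1.** *The good event.* Let $\alpha_k=P(\mathcal D_k)$. Given the earlier batches, $n_k$ is binomial with parameters $m_k$ and $\alpha_k$. Markov's inequality applied to $e^{\pm n_k}$ gives
$$\tfrac12m_k\alpha_k-L_k\le n_k\le2m_k\alpha_k+L_k,\tag{10}$$
except with probability $2e^{-L_k}\le\delta2^{-k-2}$.

Given also $n_k\ge1$, the acquired observations are independent, with features drawn from $P(\cdot\mid\mathcal D_k)$. Lemma 5 bounds their pairwise deviations by $\rho_k$, except with probability $\delta2^{-k-1}$. The failure probabilities sum to less than $\delta$. We work on the event that all these bounds hold.

*One batch.* Suppose that $\inf_{\Pi_{k-1}}\mathcal E_\eta=0$, which is true for $k=1$. Put $\epsilon_k=\sup_{\Pi_k}\mathcal E_\eta$. The policies in $\Pi_{k-1}$ agree outside $\mathcal D_k$. Their risk differences are therefore $\alpha_k$ times their risk differences conditional on $\mathcal D_k$. In particular, $\epsilon_k\le A\alpha_k$.

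If $n_k\ge1$, the deviation bound has two consequences:

- Every $\pi\in\Pi_{k-1}$ with $\mathcal E_\eta(\pi)\le\alpha_k\rho_k$ is retained.
- Every retained policy has conditional risk at most $3\rho_k$ above that of any policy in $\Pi_{k-1}$, so $\epsilon_k\le3\alpha_k\rho_k$.

The first consequence gives $\inf_{\Pi_k}\mathcal E_\eta=0$, which also holds when $n_k=0$.

If $m_k\alpha_k\ge4L_k$, then (10) gives $n_k\ge m_k\alpha_k/4$, and we use $\epsilon_k\le3\alpha_k\rho_k$. Otherwise we use $\epsilon_k\le A\alpha_k$. In both cases,
$$\epsilon_k\le6A\sqrt{\alpha_kL_k/m_k}.\tag{11}$$

*The recursion.* Let batch $\bar k$ contain arrival $T$, so that $m_{\bar k}\le T<2m_{\bar k}$. For $k\le\bar k$, we have $L_k\le L$. Put $\chi_k=36A^2L/m_k$. We show by induction that, for $k\le\bar k$,
$$\alpha_k\le2(\Gamma^4\chi_k)^{1/3},\qquad \epsilon_k\le\sqrt2\,(\Gamma\chi_k)^{2/3}.\tag{12}$$
The first bound is trivial for $k=1$, and for each $k$ it implies the second by (11). The right side of the second bound is at least $1/T$, so the hypothesis on $\Delta_\eta$ applies and gives
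$$\alpha_{k+1}\le2^{1/4}\,\Gamma\,(\Gamma\chi_k)^{1/3}=2^{7/12}(\Gamma^4\chi_{k+1})^{1/3}.$$
This completes the induction.

The output belongs to $\Pi_{\bar k-1}$, and $m_{\bar k-1}>T/4$. The risk bound follows from (12) because $\sqrt2\cdot144^{2/3}<40$. By (10) and (12),
$$N_T\le4(36A^2\Gamma^4L)^{1/3}\sum_{k\le\bar k}m_k^{2/3}+\bar kL .$$
The sum is at most $T^{2/3}/(1-2^{-2/3})$, and $\bar k\le\log_2(2T)$. This gives the label bound. ∎

**Proof of Theorem 3.** We first find a valid $\Gamma$ in each case.

For (a), apply Theorem 2, taking $C_\eta\ge1$, and then Lemma 2 with $r=C_\eta\sqrt\epsilon$. For $\epsilon\ge1/T$, we have $\ln_+(1/r)\le\ln T$. Hence $\Gamma=C(1+\ln T)^{p-1}$ is valid, with $C$ independent of $T$.

For (b), use (4) in place of Theorem 2. Lemma 4 bounds the number of cells of $\pi_\Theta$ uniformly in $\Theta$. Hence $\Gamma=C(\beta\tau)^{-1/2}(1+\ln T)^{p-1}$ is valid, with $C$ depending only on $S$, $P$, and $\bar b$.

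For (c), Corollary 1 places every predictor with excess risk at most $\epsilon$ within $b=\sqrt{\epsilon/(t\gamma)}$ of $h_\Theta$. By (1), these predictors induce the same decision wherever $\nu_S(h_\Theta(x))>b$. Thus $\Delta_\eta(\epsilon)\le\Psi_\Theta(b)$, and $\Gamma^2=\max\{1,1/(t\gamma\bar b^2)\}$ is valid.

In each case, $\Gamma$ and $L$ grow at most polylogarithmically in $T$. Let $T\ge2$ be the first horizon at which the risk bound of Proposition 1 is at most the target $\epsilon$. Then
$$T=\mathcal O(A^2\Gamma L\,\epsilon^{-3/2}),\qquad N_T=\mathcal O\big(A^2\Gamma^2L/\epsilon+L\ln T\big).$$
Substituting the three values of $\Gamma$ proves the theorem. ∎

## Appendix D. Proof of the Lower Bounds

**Proof of Theorem 4.** In every instance that we compare below, some threshold policy $\pi^*(x)=\mathbb I\{x<z\}$ is optimal at almost every feature. Hence, for any policy $\pi$,
$$\mathcal E_\eta(\pi)=\frac12\int_{-1}^1|\mu_\eta|\,|\pi-\pi^*|\,dx .$$

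We use the standard two-point argument. For conditional means $\mu_+$ and $\mu_-$, the Kullback–Leibler divergence between the transcripts is at most $\frac n2\|\mu_+-\mu_-\|_\infty^2$ for an active learner. For a supervised learner, it equals $\frac n2\mathbb E(\mu_+(X)-\mu_-(X))^2$. Suppose that the divergence is at most $1/2$, and that the two excess risks of every policy sum to at least $2\epsilon$. Pinsker's inequality then shows that the probability of excess risk at least $\epsilon$, averaged over the two instances, is at least $1/4$.

*Part (a).* Let $\omega_1,\omega_2,\dots$ be independent uniform signs, and put $a_j=2^{-j^2}$. Start with $I_1=[-1,1]$. Let $U_j$ be the open middle third of $I_j$. Let $I_{j+1}$ be the left third of $I_j$ if $\omega_j=1$, and the right third otherwise. Define
$$\mu=\sum_j\omega_ja_j\mathbb I_{U_j}.$$
This function is nonpositive to the left of the point $\bigcap_jI_j$ and nonnegative to its right.

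Let $j$ be the least index with $n\le a_j^{-2}/4$, and condition on all signs except $\omega_j$. The two resulting means differ by at most $2a_j$, so the divergence is at most $1/2$. They have opposite signs on $U_j$, which has probability $3^{-j}$, so the excess risks sum to at least $a_j3^{-j}$. Since $j=\mathcal O(\sqrt{\ln n})$, we have $a_j3^{-j}=n^{-1/2-o(1)}$.

*Common setup for parts (b) and (c).* Take $\mu(x)=\tau(6x+\psi(x))$, where $\psi$ is $1$-Lipschitz and $|\psi|\le1$. Write $h_\eta(x)=\eta_0+\eta_1x$, and restrict attention to $|\eta_0|,|\eta_1|\le\tau$. All difference quotients of $\mu_\eta$ then lie in $[4\tau,8\tau]$, and its zero lies in $[-1/2,1/2]$.

If two such means have zeros at distance $s$, they have opposite signs between the zeros. The excess risks of any policy then sum to at least
$$\frac12\int_0^s4\tau\min\{y,s-y\}\,dy=\frac{\tau s^2}{2}.\tag{13}$$

*Part (b).* Take $\psi=0$, and fix $|\eta_1|\le\tau$. Pair each intercept $\eta_0\in[-\tau,0]$ with $\eta_0+n^{-1/2}\le\tau$. The divergence is at most $1/2$, and $s\ge n^{-1/2}/(8\tau)$. By (13), we may take $\epsilon=1/(256\tau n)$.

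Let $F(\eta_0)$ be the probability of excess risk at least $\epsilon$. Then
$$2\int_{-\tau}^{\tau}F\ \ge\ \int_{-\tau}^0\big(F(\eta_0)+F(\eta_0+n^{-1/2})\big)\,d\eta_0\ \ge\ \frac\tau2 .$$
The density of $\eta_0$ exceeds $0.24/\tau$ on $[-\tau,\tau]$, and $\mathbb P(|\eta_1|\le\tau)>0.68$. The overall probability is therefore at least $0.24\cdot0.68/4>1/25$.

*Part (c).* Let $\Lambda(y)=\max\{1-|y|,0\}$ and $a_j=2^{-j}/(4j^2)$. With independent uniform signs $\omega_{jk}$, define
$$\psi(x)=\sum_{j\ge1}a_j\sum_{k\in\mathbb Z}\omega_{jk}\Lambda(2^jx-k).$$
Level $j$ is bounded by $a_j$ and has Lipschitz constant at most $1/(2j^2)$. Thus $\psi$ satisfies the requirements of the common setup, and so does the sum with any one level removed.

Let $j\ge1$ be the least integer with $8^j\ge n\tau^2$. Condition on $\eta$ and on all levels other than $j$. Let $z_0$ be the zero of the conditional mean with level $j$ removed, and let $k$ be an integer nearest to $2^jz_0$. Condition further on all level-$j$ signs except $\omega_{jk}$. This leaves two equally likely means $\mu_\pm$, with zeros $z_\pm$, and
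$$\mu_+(x)-\mu_-(x)=2\tau a_j\Lambda(2^jx-k).$$

Level $j$ changes the mean by at most $\tau a_j$, so $|z_--z_0|\le a_j/4\le2^{-j}/16$. Hence $\Lambda(2^jz_--k)\ge1/4$ and $\mu_+(z_-)\ge\tau a_j/2$. The upper bound on the difference quotients gives $|z_+-z_-|\ge a_j/16$.

The two means differ on a set of probability at most $2^{-j}$. The supervised divergence is therefore at most
$$2n\tau^2a_j^22^{-j}\le n\tau^28^{-j}/8\le1/8 .$$
By (13), we may take $\epsilon=\tau a_j^2/1024$. The choice of $j$ gives $4^{-j}\ge(n\tau^2)^{-2/3}/4$ and $j\le\ln(en\tau^2)$, so
$$\epsilon\ge2^{-16}\,\tau^{-1/3}n^{-2/3}\ln^{-4}(en\tau^2).$$
The overall probability is at least $0.68^2/4>1/25$. ∎
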